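# Certifying forecasts when the duration is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster announces daily probabilities for the weather, and a test examines his record on day $n$. By a theorem of Sandroni, knowing $n$ suffices to pass any test that accepts correct forecasts. Chang and Lyuu show that this can fail when $n$ is unknown. We determine what is certified when a forecaster is accepted with high probability for each large $n$. The answer depends on the probability $\epsilon_n$, assumed nonincreasing and efficiently computable, with which correct forecasts may be rejected on day $n$. For constant $\epsilon_n$, a polynomial-time test certifies that the forecasts converge to the true probabilities with high probability, for every distribution of nature and every randomized forecaster. No test does so if $\epsilon_n\to0$. For $\epsilon_n=(\log n)^{-\beta+o(1)}$ with $\beta>0$, the best certifiable ratio between the logarithmic losses of the forecaster and of the truth, up to a sublinear additive term, is exactly $1+\beta$. For $\epsilon_n=n^{-\alpha+o(1)}$ with $0<\alpha<1$ and a fixed number of outcomes, a test can confine the weather sequences on which any one forecaster passes to a set of Hausdorff dimension $O(2^{-1/\alpha})$, and this order is optimal. Finally, every test can be passed without knowledge of nature if and only if $\sum_n\epsilon_n<\infty$.

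## 1 Introduction

Suppose a weather forecaster has a record that survives statistical scrutiny. Does he know anything about the weather? Dawid [6] shows that correct forecasts are well calibrated, but Foster and Vohra [10] achieve calibration with no knowledge of nature. Sandroni [17] extends this to every test of known duration that accepts correct forecasts with high probability. Such tests are said to be *manipulable*. Vovk and Shafer [21], Olszewski and Sandroni [14] and Shmaya [18] obtain versions for unbounded records.

Several ways around these results are known. Dekel and Feinberg [7] and Olszewski and Sandroni [15] use forecasts for histories that never occur. Shmaya [18] uses a non-Borel test. Al-Najjar et al. [2] and Pomatto [16] restrict the distributions of nature, and Stewart [19] lets the test reject the truth on some of them. Fortnow and Vohra [9] and Hu and Shmaya [13] limit the computational power of the forecaster.

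Nonmanipulability only says that each forecaster is rejected on some distribution of nature. One would like him to be rejected on *every* distribution about which he is wrong. Olszewski and Sandroni [15, Section 3.2] explicitly make no such claim for their test. In fact, no test with a single verdict can have this property. If it accepts the truth about a fair coin, then it accepts the constant forecast $1/2$ on some sequence, and nature may produce that sequence with certainty.

Chang and Lyuu [5] consider a different setting. Their test gives a verdict for every duration $n$, and the forecaster does not know which verdict will count. To be safe, he must be accepted with high probability for each $n$. They construct a polynomial-time test under which every forecaster, for infinitely many $n$, is accepted with probability at most about $1/2$ on some sequence.

We show that an unknown duration gives much more than nonmanipulability, and we find its limits. Let $\epsilon_n$ be a nonincreasing, efficiently computable bound on the probability of rejecting correct forecasts on day $n$. Call the lower limit of a forecaster's acceptance probabilities his *score*, and say that he *passes* if it is $1$. There are four results.

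The first concerns a constant error $\epsilon$. We give a polynomial-time test under which, on every distribution of nature, the score is at most the probability that the forecasts converge to the correct ones. Moreover, any forecaster has score $0$ on all but countably many fixed sequences. The test sees only the announced forecasts and the outcomes. Neither nature nor the forecaster has to be computable.

The second result gives the exact price of a vanishing error. Convergence can then no longer be certified. Put $\beta=\limsup_n\log(1/\epsilon_n)/\log\log n$. If $\beta$ is finite, a forecaster who passes our test has, with probability tending to $1$, logarithmic loss at most $1+\beta$ times that of the truth plus a sublinear term. No test, efficient or not, guarantees a smaller factor.

The third result measures how much a forecaster must know. Let $\epsilon_n=n^{-\alpha+o(1)}$ with $0<\alpha<1$, and let nature follow a fixed sequence. Against any test, a forecaster who knows a suitable sequence can *feign* ignorance on any fraction of the days below $\alpha$, and $\alpha$ is optimal. The affordable amount of *real* ignorance is exponentially smaller. Under our test, the sequences on which one forecaster passes have Hausdorff dimension $O(2^{-1/\alpha})$. Against any test, some forecaster attains dimension $\Omega(2^{-1/\alpha})$. The constants depend only on the number of outcomes. The lower bounds come from a hypercontractive inequality for arbitrary forecast tests.

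The fourth result locates the boundary of Sandroni's theorem: it survives an unknown duration exactly when $\sum_n\epsilon_n<\infty$.

Our main test uses the digits of $n$ to choose a likelihood-ratio test. Such tests are standard in this literature [15, 16, 19], and Chang and Lyuu [5] already assign different tasks to different days. The closest construction we know is in [15, Section 4.2]. It is a family of likelihood-ratio tests, almost every member of which rejects a given forecaster outside a meager set of sequences. It gives no guarantee on the accuracy of accepted forecasts.

Section 2 sets up the model. Sections 3–6 prove the four results in order, and Section 7 discusses their scope.

## 2 Definitions

We use the model of [5]. Outcomes lie in $S\equiv\{1,\dots,K\}$, where $K\ge2$ is fixed. A forecast is an element of the set $\Delta S$ of distributions over $S$, and $\|f-f'\|$ denotes total variation distance. The prefix of length $t$ of a sequence $s$ is $s^t$. We write $\log$ for the binary logarithm.

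Nature draws $s\in S^\infty$ from a distribution $\mathcal P$. For $y\in S^*$, let $\mathcal P[y]$ be the probability that $s$ begins with $y$. The correct forecast $\hat f_t$ is the conditional distribution of $s_t$ given $s^{t-1}$. A fixed sequence is identified with the distribution concentrated on it. The uniform distribution on $S^\infty$ is $\mathcal U$.

A forecaster $F$ has a random seed $\omega$, independent of $s$, and announces $f_t\equiv F_\omega(s^{t-1})\in\Delta S$ for day $t$. We assume only measurability in $\omega$. The seed may contain infinitely many coin tosses, so this covers forecasters who randomize daily and remember their forecasts. For $y\in S^t$ put
$$F_\omega[y]\equiv\prod_{i=1}^tF_\omega(y^{i-1})(y_i),\qquad \bar F[y]\equiv \mathbb E_\omega F_\omega[y].$$
The numbers $\bar F[y]$ define a distribution $\bar F$ on $S^\infty$. The logarithmic losses of the forecaster and of the truth are
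$$L_F(t)\equiv-\log F_\omega[s^t],\qquad L_{\mathcal P}(t)\equiv-\log\mathcal P[s^t].$$
The forecaster who always announces the uniform distribution is denoted $U$.

A test $T$ is a Borel map from $\bigcup_nS^n\times(\Delta S)^n$ to $\{\text{accept},\text{reject}\}$. Its running time is measured on rational forecasts. It *has errors* $(\epsilon_n)$ if, for every $n$ and $\mathcal P$, it rejects $(s^n,(\hat f_1,\dots,\hat f_n))$ with probability at most $\epsilon_n$. Throughout, $(\epsilon_n)$ is a nonincreasing sequence of rationals in $(0,1)$, computable in time polynomial in $n$. Computability is used only to bound running times.

Given $T$, let $a_n(F,\mathcal P)$ be the probability, over $s$ and $\omega$, that $T$ accepts $(s^n,(f_1,\dots,f_n))$. The *score* of $F$ on $\mathcal P$ is
$$\sigma(F,\mathcal P)\equiv\liminf_{n\to\infty}a_n(F,\mathcal P).$$
An upper bound on the score also bounds the acceptance probability that $F$ can secure for all durations. We say that $F$ *passes* $T$ on $\mathcal P$ if the score is $1$. The correct forecaster has score at least $1-\lim_n\epsilon_n$.

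We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

## 3 Tests with a constant error

Two earlier theorems frame this section.

**Theorem 1.** ([17]) *Fix a duration $n$. If a test rejects correct forecasts on day $n$ with probability at most $\epsilon$ under every $\mathcal P$, then for every $\delta>0$ some forecaster $F$ has $a_n(F,\mathcal P)\ge1-\epsilon-\delta$ for every $\mathcal P$.*

**Theorem 2.** ([5]) *For $0<\epsilon<1$, there is a polynomial-time test with constant error $\epsilon$ such that, for every $F$ and $\delta>0$, infinitely many $n$ admit a sequence $s$ with $a_n(F,s)\le1/2+\delta$.*

Our test is assembled from two kinds of *challenges*, each concerning the first $t$ days.

- A *list challenge* is a list of $N\ge1$ strings in $S^t$, with repetitions allowed. Let $Q[y]$ be the fraction of entries that begin with $y$. The forecaster *loses at level* $\epsilon$ if $F_\omega[s^i]<\epsilon Q[s^i]$ for some $i\le t$.
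- A *spot challenge* is a set $D\subseteq\{1,\dots,t\}$ of size $k\ge1$ together with outcomes $(y_i)_{i\in D}$. The forecaster *loses at level* $\epsilon$ if $s_i=y_i$ for all $i\in D$ and $\prod_{i\in D}f_i(y_i)<\epsilon$.

Both conditions depend only on the outcomes and the announced forecasts. A test *poses* a challenge on day $n\ge t$ if it rejects on that day exactly when the forecaster loses at level $\epsilon_n$.

**Lemma 3.** *For every error sequence $(\epsilon_n)$, there is a polynomial-time test $T^*$ such that:*

1. *$T^*$ has errors $(\epsilon_n)$.*
2. *Each challenge is posed on an infinite arithmetic progression of days. The first of these days satisfies $n\ge t$ and*
$$\log n\le Nt\log K+O(\log(2Nt))\quad\text{for a list challenge},\tag{1}$$
$$\log n\le k\log(eKt/k)+O(\log(2t))\quad\text{for a spot challenge}.\tag{2}$$

*Proof.* Encode a challenge by one bit for its kind, self-delimiting binary codes for $t$ and for $N$ or $k$, and a fixed-length index among the challenges with these parameters. There are $K^{Nt}$ list challenges and $\binom tkK^k\le(eKt/k)^k$ spot challenges with given parameters. The code is prefix-free. The length $\ell$ of a codeword is bounded by the right-hand side of (1) or (2), and $2^\ell\ge t$.

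On day $n$, the test reads the binary digits of $n$ from the least significant one upward, omitting the leading $1$. If they begin with a codeword, it poses that challenge. Otherwise it accepts. Since $t,N\le n$, decoding and evaluation take polynomial time. A challenge with a codeword of length $\ell$ is posed on all days $n\ge2^\ell$ in one residue class modulo $2^\ell$. The first lies below $2^{\ell+1}$, which gives item 2.

For item 1, suppose the forecasts are correct. In a list challenge, $Q[s^i]/\mathcal P[s^i]$ is a nonnegative supermartingale starting at $1$, and losing means that it exceeds $1/\epsilon_n$. In a spot challenge, losing means that
$$\prod_{i\in D}\frac{\mathbf 1[s_i=y_i]}{\hat f_i(s_i)}>\frac1{\epsilon_n},$$
and each factor has conditional expectation at most $1$. Either event has probability at most $\epsilon_n$. $\square$

The next theorem says that a high score on $T^*$ requires nearly correct forecasts. The passage from its item 1 to its item 2 is a standard argument from the theory of merging [3, 20].

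**Theorem 4.** *Let $\epsilon_n=\epsilon$ be constant. Under $T^*$, the following hold for every forecaster $F$:*

1. *For every $\mathcal P$,*
$$\sigma(F,\mathcal P)\le\Pr\left[L_F(t)\le L_{\mathcal P}(t)+\log(1/\epsilon)\text{ for all }t\right].$$
2. *For every $\mathcal P$ and $0<\delta<1$, with probability at least $\sigma(F,\mathcal P)-\delta$,*
$$\sum_{t=1}^\infty\|f_t-\hat f_t\|^2\le\ln\frac1{\epsilon\delta^2}.$$
*In particular, $\|f_t-\hat f_t\|\to0$ with probability at least $\sigma(F,\mathcal P)$.*
3. *If $\mathcal P_1,\dots,\mathcal P_m$ are pairwise mutually singular, then $\sum_j\sigma(F,\mathcal P_j)\le1/\epsilon$.*

*Proof.* Fix $t$ and $0<\eta<1$. Form a list with $\lceil M\mathcal P[y]\rceil$ copies of each $y\in S^t$. It has at most $M+K^t$ entries. For large $M$, therefore, $Q[y]\ge(1-\eta)\mathcal P[y]$ for all $y$ of length at most $t$. This challenge is posed infinitely often, so
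$$\sigma(F,\mathcal P)\le\Pr\left[F_\omega[s^i]\ge(1-\eta)\epsilon\,\mathcal P[s^i]\text{ for all }i\le t\right].$$
As $t\to\infty$ and $\eta\to0$, these events decrease to the event $G$ in item 1. This proves item 1.

For item 2, put $\rho_t\equiv\sum_{a\in S}\sqrt{f_t(a)\hat f_t(a)}$. The Cauchy–Schwarz inequality gives $\|f_t-\hat f_t\|^2\le1-\rho_t^2\le2(1-\rho_t)$. Since $\rho e^{1-\rho}\le1$, the process
$$\sqrt{\frac{F_\omega[s^t]}{\mathcal P[s^t]}}\;\exp\Big(\frac12\sum_{i\le t}\|f_i-\hat f_i\|^2\Big)$$
is a nonnegative supermartingale for each $\omega$. By Ville's inequality, with probability at least $1-\delta$,
$$\sum_{i\le t}\|f_i-\hat f_i\|^2\le\big(L_F(t)-L_{\mathcal P}(t)\big)\ln2+2\ln(1/\delta)\quad\text{for all }t.\tag{3}$$
Intersecting this event with $G$ gives the bound. Letting $\delta\to0$ gives the statement on convergence.

For item 3, observe that for every $\mathcal P$ and every string $y$, Markov's inequality yields
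$$\Pr[G\text{ and }s\text{ begins with }y]\le\mathcal P[y]\cdot\Pr_\omega\big[F_\omega[y]\ge\epsilon\mathcal P[y]\big]\le\bar F[y]/\epsilon.$$
An inequality between finite measures on all cylinders extends to all Borel sets. Hence $\sigma(F,\mathcal P)\le\bar F(A)/\epsilon$ whenever $\mathcal P(A)=1$. Choose disjoint sets $A_j$ with $\mathcal P_j(A_j)=1$ and sum over $j$. $\square$

By item 3, a forecaster has positive score on at most countably many fixed sequences. Thus the $1/2$ in Theorem 2 becomes $0$, on all but countably many sequences. Likewise, he has positive score on at most countably many i.i.d. processes.

## 4 Tests with slowly vanishing errors

A tester may want the chance of rejecting the truth to tend to zero. In this section $\epsilon_n\to0$ and
$$\beta\equiv\limsup_{n\to\infty}\frac{\log(1/\epsilon_n)}{\log\log n}\in[0,\infty].$$
For $c\ge1$, call $F$ *$c$-competitive on* $\mathcal P$ if, for every $\eta>0$,
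$$\lim_{t\to\infty}\Pr\left[L_F(t)>c\,L_{\mathcal P}(t)+\eta t\right]=0.$$

**Theorem 5.** *Suppose $\beta<\infty$. For every $F$ and $\mathcal P$, if $F$ passes $T^*$ on $\mathcal P$, then $F$ is $(1+\beta)$-competitive on $\mathcal P$.*

*Proof.* Fix $\eta>0$. We claim that for each $h>0$,
$$\Pr\left[L_{\mathcal P}(t)\le ht\ \text{ and }\ L_F(t)>(1+\beta)ht+\eta t/2\right]\to0.\tag{4}$$
List the strings $y\in S^t$ with $\mathcal P[y]\ge2^{-ht}$, once each. If there are none, the event in (4) is empty. Otherwise the list has at most $2^{ht}$ entries. By (1), it is posed on a day $n\ge t$ with $\log\log n\le ht+O(\log t)$. Hence $\log(1/\epsilon_n)\le\beta ht+o(t)$.

If $s^t$ is on the list and $F$ is accepted on day $n$, then $F_\omega[s^t]\ge\epsilon_n2^{-ht}$, so $L_F(t)\le(1+\beta)ht+o(t)$. For large $t$, the probability in (4) is therefore at most $1-a_n(F,\mathcal P)$, which tends to $0$.

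Let $\theta\equiv\eta/(2+2\beta)$. Apply (4) to the finitely many values $h=\theta,2\theta,\dots$, stopping at the first one above $1+\log K$. The event $L_{\mathcal P}(t)>(1+\log K)t$ has probability at most $2^{-t}$. Outside it, one of these values satisfies $(h-\theta)t\le L_{\mathcal P}(t)\le ht$. So with probability tending to $1$,
$$L_F(t)\le(1+\beta)(L_{\mathcal P}(t)+\theta t)+\eta t/2=(1+\beta)L_{\mathcal P}(t)+\eta t.\qquad\square$$

To show that $1+\beta$ is optimal, we hide perfectly predictable days in a process that the test cannot tell from uniform noise. Replacing a distribution by a random one of smaller support is a familiar idea, for instance from channel resolvability [11].

**Lemma 6.** *Let $B$ be a set of days, $b(t)\equiv|B\cap\{1,\dots,t\}|$ and $d(t)\equiv t-b(t)$. Suppose there are integers $m_n$ with*
$$K^{b(m_n)}/\log n\to\infty\qquad\text{and}\qquad K^{d(m_n)}\epsilon_n\to0.$$
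*For every test $T$ with errors $(\epsilon_n)$, there is a distribution $\mathcal P$ such that:*

1. *The correct forecast is uniform on the days in $B$ and is a point mass on all other days.*
2. *$U$ passes $T$ on $\mathcal P$.*

*Proof.* Choose independent uniform labels $g(z)\in S$ for all $z\in S^*$. Under $\mathcal P_g$, let $s_t$ be a fresh uniform outcome if $t\in B$, and let $s_t=g(s^{t-1})$ otherwise. Every $\mathcal P_g$ satisfies item 1.

Let $A_n\subseteq S^\infty$ be the set of sequences on which $U$ is rejected on day $n$. As $U$ is correct for $\mathcal U$, we have $\mathcal U(A_n)\le\epsilon_n$.

Write $m=m_n$ and condition on the labels of the strings shorter than $m$. Then $s^m$ is uniform on a set $Y$ of $N=K^{b(m)}$ strings, and
$$\mathcal P_g(A_n)=\frac1N\sum_{y\in Y}\mathcal P_g(A_n\mid s^m=y).$$
The term for $y$ depends only on the labels of $y$ and its extensions. So the terms are independent and lie in $[0,1]$. Averaging over those labels makes all later outcomes independent and uniform, so the term for $y$ has mean $\mathcal U(A_n\mid s^m=y)$. The conditional mean of $\mathcal P_g(A_n)$ is thus at most $K^m\epsilon_n/N=K^{d(m)}\epsilon_n$. Hoeffding's inequality gives
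$$\Pr_g\left[\mathcal P_g(A_n)>K^{d(m)}\epsilon_n+\sqrt{(\ln n)/N}\right]\le n^{-2}.$$
By the Borel–Cantelli lemma, $\mathcal P_g(A_n)\to0$ for almost every $g$. $\square$

**Theorem 7.** *Let $T$ be any test with errors $\epsilon_n\to0$.*

1. *$U$ passes $T$ on some $\mathcal P$ whose correct forecast is a point mass on infinitely many days.*
2. *If $1\le c<1+\beta$, then $U$ passes $T$ on some $\mathcal P$ on which it is not $c$-competitive. The correct forecast of this $\mathcal P$ is a point mass on a fixed set of days of positive upper density.*

*Proof.* For a constant $\mu>1$, let $\tau(n)\equiv\lceil\mu\log_K\log n\rceil$. Suppose we have integers $n_j\ge4$ and $d_j\ge1$ such that $\tau(n_j)$ and $d_j$ are strictly increasing and
$$K^{d_j}\epsilon_{n_j}\to0.\tag{5}$$
Build $B$ in stages $j=1,2,\dots$. In stage $j$, put successive days in $B$ until $b(t)=\tau(n_j)$, and then leave successive days out until $d(t)=d_j$.

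For $n_j\le n<n_{j+1}$, let $m_n$ be the first day with $b(m_n)=\tau(n)$. Then $K^{b(m_n)}\ge(\log n)^\mu$. Also $d(m_n)\le d_j$ and $\epsilon_n\le\epsilon_{n_j}$. Hence Lemma 6 applies.

For item 1, take $\mu=2$ and $d_j=j$, and let $n_j$ grow fast enough for (5).

For item 2, choose $c-1<\beta'<\beta''<\beta$ and $\mu>1$ with $\mu\beta'<\beta''$. Take rapidly increasing $n_j$ with $\epsilon_{n_j}\le(\log n_j)^{-\beta''}$, and put $d_j=\lceil\beta'\tau(n_j)\rceil$. Then $K^{d_j}=O((\log n_j)^{\mu\beta'})$, so (5) holds. On day $t_j=\tau(n_j)+d_j$, almost surely,
$$L_U(t_j)=t_j\log K,\qquad L_{\mathcal P}(t_j)=\tau(n_j)\log K\le\frac{t_j\log K}{1+\beta'}.$$
As $c<1+\beta'$, the forecaster $U$ is not $c$-competitive. Finally, $d_j/t_j\ge\beta'/(1+\beta')$. $\square$

Item 1 shows that the convergence in Theorem 4 is lost however slowly $\epsilon_n$ tends to zero. Convergence on average has its own threshold.

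**Corollary 8.** *Let $\epsilon_n\to0$. The following are equivalent:*

1. *Some test with errors $(\epsilon_n)$ has the property that, whenever a forecaster passes on a distribution, $\frac1t\sum_{i\le t}\|f_i-\hat f_i\|\to0$ in probability.*
2. *$\epsilon_n=(\log n)^{-o(1)}$.*

*Proof.* Item 2 says that $\beta=0$. In that case, Theorem 5, inequality (3) and the Cauchy–Schwarz inequality show that $T^*$ has the property. If $\beta>0$, apply item 2 of Theorem 7 with $c=1$. On a fixed set of days of positive upper density, $U$ is at distance $1-1/K$ from the correct forecast. $\square$

## 5 Knowledge required under polynomially small errors

Now let $\epsilon_n=n^{-\alpha+o(1)}$ with $0<\alpha<1$. By Theorem 7, no competitive ratio can be certified for general $\mathcal P$. On fixed sequences, however, passing remains very demanding.

Let $\mathrm{Pass}(F)$ be the set of fixed sequences on which $F$ passes a given test. It represents the uncertainty about nature that $F$ can tolerate. We measure it by the Hausdorff dimension $\dim$, giving cylinders of length $t$ diameter $K^{-t}$. For example, prescribing the outcomes on all days outside a set of density $r$ leaves a set of dimension $r$.

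We use the standard fact that sequences with small logarithmic loss under one forecaster form a set of small dimension (see [12]). Applied to $F$ itself, this only gives the bound $\alpha$. Spot challenges let us extract a far better forecaster from $F$.

**Theorem 9.** *Let $\epsilon_n=n^{-\alpha+o(1)}$ with $0<\alpha<1$. Under $T^*$, the following hold for every forecaster $F$:*

1. *For every $s\in\mathrm{Pass}(F)$ and $\eta>0$, we have $\Pr[L_F(t)>(\alpha\log K+\eta)t]\to0$.*
2. $\displaystyle\dim\mathrm{Pass}(F)\le\min\Big\{\alpha,\ \frac{12K}{\ln K}\,2^{-1/\alpha}\Big\}.$

*Proof.* The bounds are continuous in $\alpha$. After increasing $\alpha$ by an arbitrarily small amount, we may assume $\epsilon_n\ge n^{-\alpha}$ for all large $n$.

By (1), the list with the single entry $s^t$ is posed on a day $n$ with $t\le n\le K^tt^{O(1)}$. For large $t$, acceptance on that day implies
$$F_\omega[s^t]\ge K^{-\alpha t}t^{-O(1)}.\tag{6}$$
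This proves item 1.

For item 2, fix $\delta>0$ with $1-\delta>(e/3)^\alpha$. The set $\mathrm{Pass}(F)$ is contained in the union of the sets
$$C_j\equiv\{s: a_n(F,s)\ge1-\delta\text{ for all }n\ge j\}.$$
It suffices to bound $\dim C_j$ for each $j$. Let $Y_t$ be the set of prefixes of length $t$ of members of $C_j$. Then $\dim C_j\le\limsup_t t^{-1}\log_K|Y_t|$. For large $t$ and $y\in Y_t$, inequality (6) gives $\bar F[y]\ge K^{-\alpha t-o(t)}$. Hence $|Y_t|\le K^{\alpha t+o(t)}$, which is the first bound.

For the second bound, let $m_z\equiv\mathbb E_\omega F_\omega(z)\in\Delta S$ be the mean forecast after $z$. Fix a large $t$ and $y\in Y_t$. Put $v_i\equiv m_{y^{i-1}}(y_i)$, and sort these numbers as $v_{(1)}\le\dots\le v_{(t)}$. We claim that
$$v_{(k)}\ge\Big(\frac{k}{3Kt}\Big)^\alpha\qquad\text{for }\sqrt t\le k\le t.\tag{7}$$
Let $D$ index the $k$ smallest $v_i$. By (2), the spot challenge $(D,(y_i)_{i\in D})$ is posed on a day $n$ with $t\le n\le(eKt/k)^kt^{O(1)}$. Since $y\in Y_t$, with probability at least $1-\delta$ the forecasts along $y$ satisfy $\prod_{i\in D}f_i(y_i)\ge n^{-\alpha}$. On this event, the arithmetic–geometric mean inequality gives
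$$\frac1k\sum_{i\in D}f_i(y_i)\ge n^{-\alpha/k}\ge(1-o(1))\Big(\frac k{eKt}\Big)^\alpha,$$
uniformly in $y$ and $k\ge\sqrt t$. The left-hand side is nonnegative and has expectation at most $v_{(k)}$. The choice of $\delta$ now gives (7).

Put $q\equiv1/\alpha>1$. We sharpen the mean forecasts into a deterministic forecaster $H$ for the first $t$ days:
$$H(z)(a)\equiv\Big(1-\frac1t\Big)\frac{m_z(a)^q}{\sum_{a'\in S}m_z(a')^q}+\frac1{Kt}.$$
Note that $H$ does not depend on $y$. Let
$$\psi(v)\equiv\ln\Big(1+\Big(\frac{1-v}v\Big)^q\Big),$$
which is nonnegative and decreasing on $(0,1]$, and set $\psi(0)=\infty$. Since $\sum_{a'\ne a}m_z(a')^q\le(1-m_z(a))^q$,
$$-\ln H(y^{i-1})(y_i)\le\min\{\ln(Kt),\ \psi(v_i)+2/t\}.$$
Use the first bound on the days of rank below $\sqrt t$, and the second together with (7) on the others. This gives
$$-\ln H[y]\le o(t)+\sum_{k=1}^t\psi\Big(\Big(\frac k{3Kt}\Big)^\alpha\Big)\le o(t)+3Kt\int_0^1qv^{q-1}\psi(v)\,dv.\tag{8}$$

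On $[1/2,1]$ the integrand is at most $q(1-v)^q/v\le2q(1-v)^q$, so this interval contributes at most $2^{-q}$. On $(0,1/2]$ we have $(1-v)/v\le(2v)^{-2}$, and hence $\psi(v)\le\ln2+2q\ln(1/(2v))$. The substitution $u=(2v)^q$ bounds the contribution of this interval by
$$2^{-q}\int_0^1\big(\ln2+2\ln(1/u)\big)\,du=(2+\ln2)\,2^{-q}.$$
The integral in (8) is therefore less than $4\cdot2^{-q}$. As $\sum_{y\in S^t}H[y]=1$, we obtain $\ln|Y_t|\le12K2^{-q}t+o(t)$. This is the second bound. $\square$

The exponential has a simple source. If the forecaster is truly uncertain on a fraction $r$ of the days, pointing to one such day takes about $\log(1/r)$ digits of $n$. Those digits raise the required evidence by about $\alpha\log(1/r)$ bits, while the day supplies one bit.

A matching forecaster must keep the test from reading his uncertain days off his forecasts. He does so by also claiming uncertainty on randomly chosen other days. The next lemma controls every test against such a forecaster. Its induction is the usual tensorization of hypercontractive inequalities through Minkowski's inequality [1, 4]. Here it is applied to the largest probability with which correct forecasts can still be rejected.

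Let $J\subseteq S$ with $|J|\ge2$. A *record* of a day is a pair $(x,u)\in J\times\{0,1\}$. It stands for the outcome $x$ together with the point mass on $x$ as forecast if $u=0$, and with the uniform forecast on $J$ if $u=1$.

**Lemma 10.** *Let $r,\gamma\in[0,1]$, $\theta>0$ and $p\ge1$. Suppose that every $v:J\to[0,\infty)$ with $\mathbb E\,v=1$ satisfies*
$$r\,\mathbb E\,v^{\theta p}+(1-r)\,\mathbb E\,(1-\gamma+\gamma v^\theta)^p\le1,\tag{9}$$
*where $\mathbb E$ is the uniform average over $J$. Let $x_t$, $b_t$ and $\omega_t$, for $t\ge1$, be independent, with $x_t$ uniform on $J$ and with bits $b_t,\omega_t$ of means $r,\gamma$. Given a test with errors $(\epsilon_n)$, let $R_n(x,b)$ be the probability over $\omega$ that it rejects the records $(x_t,\max\{b_t,\omega_t\})_{t\le n}$. Then*
$$\mathbb E_{x,b}\,R_n(x,b)^p\le\epsilon_n^{\theta p}.$$

*Proof.* Define $V$ on sequences $h$ of at most $n$ records. At length $n$, let $V(h)$ be the indicator of rejection. For shorter $h$, let
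$$V(h)\equiv\max\Big\{\max_{x\in J}V(h,(x,0)),\ \mathbb E_xV(h,(x,1))\Big\}.$$
Let nature follow a maximizing option each day. That is, it either produces the maximizing $x$ with certainty or draws $x$ uniformly from $J$. The records are then determined by the outcomes and contain the correct forecasts. They are rejected with probability $V(\emptyset)$, so $V(\emptyset)\le\epsilon_n$.

Write $\|\cdot\|_p$ for the $L^p$ norm with respect to $(x_t,b_t)$ alone. We claim that for each $h$ of length $t-1<n$,
$$\Big\|\,\mathbb E_{\omega_t}V\big(h,(x_t,\max\{b_t,\omega_t\})\big)^\theta\Big\|_p\le V(h)^\theta.\tag{10}$$
If $V(h)=0$, both sides vanish. Otherwise choose $v$ of mean $1$ with $v(x)\ge V(h,(x,1))/V(h)$ for all $x$. After division by $V(h)^\theta$, the function inside the norm is at most $v(x_t)^\theta$ when $b_t=1$. It is at most $1-\gamma+\gamma v(x_t)^\theta$ when $b_t=0$. So (9) implies (10).

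Let $h_t$ denote the first $t$ random records, and put $G_t\equiv\mathbb E_{\omega_1,\dots,\omega_t}V(h_t)^\theta$. This is a function of $(x^t,b^t)$. For fixed $(x^{t-1},b^{t-1})$, Minkowski's inequality and (10) give
$$\|G_t\|_p\le\mathbb E_{\omega_1,\dots,\omega_{t-1}}\big\|\mathbb E_{\omega_t}V(h_t)^\theta\big\|_p\le G_{t-1}.$$
Thus $\mathbb E\,G_t^p\le\mathbb E\,G_{t-1}^p$. The lemma follows because $G_n=R_n$ and $G_0\le\epsilon_n^\theta$. $\square$

**Theorem 11.** *Let $T$ be any test with errors $\epsilon_n=n^{-\alpha+o(1)}$, where $0<\alpha<1$.*

1. *For every $0<\gamma<\alpha$, there are a forecaster $F$ and a sequence $s\in\mathrm{Pass}(F)$ on which $L_F(t)/t\to\gamma\log K$ almost surely.*
2. *There is a forecaster $F$ with $\displaystyle\dim\mathrm{Pass}(F)\ge\frac{2^{-1/\alpha}}{128\log K}$.*

*Proof.* In both cases we verify (9) with $q\equiv\theta p>1/\alpha$. Then $\sum_n\epsilon_n^q<\infty$, and Lemma 10 gives $\mathbb E\sum_nR_n^p<\infty$. Consequently,
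$$R_n(x,b)\to0\quad\text{for almost every }(x,b).\tag{11}$$

For item 1, take $J=S$ and $r=0$. Choose $1/\alpha<q<1/\gamma$, then $0<\theta<1$ so small that $q\gamma K^\theta\le1-\theta$, and put $p=q/\theta$. We have
$$(1-\gamma+\gamma v^\theta)^p\le\varphi(v)\equiv\exp\big(p\gamma(v^\theta-1)\big).$$
For $0<v\le K$,
$$\varphi''(v)=q\gamma v^{\theta-2}\varphi(v)\big(q\gamma v^\theta-(1-\theta)\big)\le0.$$
A nonnegative function of mean $1$ on $S$ takes values in $[0,K]$. Jensen's inequality therefore gives $\mathbb E\,\varphi(v)\le\varphi(1)=1$, which proves (9).

Fix $s=x$ for which the convergence in (11) holds. Let $F$ announce the uniform forecast when $\omega_t=1$ and the point mass on $s_t$ otherwise. Then $F$ passes on $s$. Its loss is $(\omega_1+\dots+\omega_t)\log K$, and item 1 follows from the law of large numbers.

For item 2, take
$$J=\{1,2\},\quad q=\lfloor1/\alpha\rfloor+1,\quad\theta=\tfrac12,\quad p=2q,\quad\gamma=\frac1{8q},\quad r=2^{-q-6}.$$
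A nonnegative function $v$ of mean $1$ on $J$ has values $1\pm a$ with $0\le a\le1$. The odd terms of the binomial expansion cancel, so
$$\mathbb E\,v^q\le1+2^{q-1}a^2.$$
Put $w\equiv\sqrt v-1\in[-1,1]$ and $\kappa\equiv-\mathbb E\,w$. The power series of $\sqrt{1\pm a}$ gives $\kappa\ge a^2/8$, and $\mathbb E\,v=1$ gives $\mathbb E\,w^2=2\kappa$. Since $p\gamma=1/4$,
$$\mathbb E(1+\gamma w)^p\le\mathbb E\,e^{w/4}\le\mathbb E\Big(1+\frac w4+\frac{w^2}{16}\Big)=1-\frac\kappa8\le1-\frac{a^2}{64}.$$
The left-hand side of (9) is thus at most
$$1+a^2\Big(\frac1{128}-\frac{1-r}{64}\Big)\le1.$$

By (11) and Fubini's theorem, we can fix $b$ and the outcomes $x_t$ with $b_t=0$ so that two conditions hold. First, $(b_1+\dots+b_t)/t\to r$. Second, $R_n(x,b)\to0$ for $\nu$-almost every $x$, where $\nu$ fills in the remaining outcomes independently and uniformly from $\{1,2\}$.

Let $F$ announce the uniform forecast on $\{1,2\}$ when $\max\{b_t,\omega_t\}=1$, and the point mass on the fixed outcome $x_t$ otherwise. This forecaster does not use the remaining outcomes, and $\nu(\mathrm{Pass}(F))=1$. Every cylinder of length $t$ has $\nu$-measure at most $2^{-(r+o(1))t}$.

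By the mass distribution principle [8], a set of positive $\nu$-measure has dimension at least $d$ if all cylinders of length $t$ have measure $O(K^{-dt})$. Hence $\dim\mathrm{Pass}(F)\ge r/\log K$. Finally, $r\ge2^{-1/\alpha}/128$. $\square$

## 6 Possibility of passing without knowledge

It remains to find when one forecaster can pass on everything. Item 1 below is an application of the method of Vovk and Shafer [21], whose short argument we include. Item 2 shows that its hypothesis cannot be weakened.

**Theorem 12.** *Let $(\epsilon_n)$ be an error sequence.*

1. *If $\sum_n\epsilon_n<\infty$, then for every test with errors $(\epsilon_n)$ there is a forecaster $F$ with $\inf_{\mathcal P}a_n(F,\mathcal P)\to1$.*
2. *If $\sum_n\epsilon_n=\infty$, then there is a polynomial-time test with errors $(\epsilon_n)$ under which every forecaster has score $0$ on $\mathcal U$-almost every fixed sequence.*

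*Proof.* For item 1, consider histories $h$ consisting of outcomes and rational forecasts of full support. If $h$ has at least $n$ days, let $V_n(h)$ indicate rejection on day $n$. Otherwise let
$$V_n(h)\equiv\sup_f\sum_{a\in S}f(a)V_n(h,f,a).$$
Nearly maximizing choices of $f$ define a distribution of nature, so $V_n(\emptyset)\le\epsilon_n$. Choose positive $c_n\to\infty$ with $\sum_nc_n\epsilon_n<\infty$, and put $V\equiv\sum_nc_nV_n$. Then $V(\emptyset)<\infty$ and
$$\sum_af(a)V(h,f,a)\le V(h)\tag{12}$$
for all $h$ and $f$. In particular, $V$ is finite everywhere.

For each $h$ and $\eta>0$, some finitely supported random forecast $f$ satisfies $\mathbb E\,V(h,f,a)<V(h)+\eta$ for all $a$. Otherwise, the convex hull of the vectors $(V(h,f,a))_{a\in S}$ can be separated from the set of vectors with all coordinates below $V(h)+\eta$. This yields $\pi\in\Delta S$ with $\sum_a\pi(a)V(h,f,a)\ge V(h)+\eta$ for all $f$. But for every $\eta'>0$ some admissible $f$ has $\pi\le(1+\eta')f$, and for small $\eta'$ this contradicts (12).

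Let $F$ use such a random forecast on day $t$, with $\eta=2^{-t}$. On every fixed sequence, the expectation of $V$ after $n$ days is at most $V(\emptyset)+1$. Rejection on day $n$ makes $V\ge c_n$, so it has probability at most $(V(\emptyset)+1)/c_n$. Averaging over $\mathcal P$ proves item 1.

For item 2, let $w_n=K^{-m_n}$ be the largest power of $1/K$ not exceeding $\epsilon_n/(1+\epsilon_1+\dots+\epsilon_n)$. Then $w_n$ is nonincreasing and $w_n/\epsilon_n\to0$. Dividing the terms of a divergent positive series by its partial sums preserves divergence, so $\sum_nw_n=\infty$.

Lay arcs of lengths $w_1,w_2,\dots$ consecutively around a circle of length $1$, starting at $0$. All earlier lengths are multiples of $w_n$. Hence the $n$th arc is a $K$-adic interval and corresponds to a string $y(n)$ of length $m_n$. The cylinders in each full turn partition $S^\infty$, so every sequence begins with $y(n)$ for infinitely many $n$.

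The test rejects on day $n$ exactly when $m_n\le n$, the outcomes begin with $y(n)$, and $F_\omega[y(n)]<\epsilon_n$. It runs in polynomial time. Correct forecasts can be rejected only if $\mathcal P[y(n)]<\epsilon_n$, and then with probability at most $\mathcal P[y(n)]$. So the test has errors $(\epsilon_n)$.

The cylinders with $m_n>n$ have finite total measure. By the Borel–Cantelli lemma, almost every $s$ therefore begins with $y(n)$ for infinitely many $n$ with $m_n\le n$. For these $n$, Markov's inequality gives
$$a_n(F,s)\le\frac{\bar F[y(n)]}{\epsilon_n}=K^{m_n}\bar F[s^{m_n}]\cdot\frac{w_n}{\epsilon_n}.$$
Under $\mathcal U$, the process $K^t\bar F[s^t]$ is a nonnegative martingale and is thus almost surely bounded. Since $w_n/\epsilon_n\to0$, we conclude that $\sigma(F,s)=0$ for almost every $s$. $\square$

## 7 Conclusion

When the duration is unknown, a polynomial-time test can certify that forecasts are close to the truth, with no assumption on nature or on the forecaster's resources. The strength of the guarantee depends on the error allowed against correct forecasts. A constant error certifies convergence, and an error of $(\log n)^{-\beta}$ certifies the competitive ratio $1+\beta$. An error of $n^{-\alpha}$ with $0<\alpha<1$ leaves room for ignorance of dimension $\Theta(2^{-1/\alpha})$ about a fixed sequence. Summable errors bring back Sandroni's theorem.

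The guarantees concern the worst case over durations, as in [5], and do not follow from acceptance on any one day. The day on which $T^*$ exposes a forecaster may also be very late compared with the days it examines. The worst case is essential: if the duration is drawn from a distribution known to the forecaster, the argument for item 1 of Theorem 12, with those probabilities as weights, again lets him be accepted without knowledge of nature. Theorems 9 and 11 leave the exact optimal dimension, as a function of $\alpha$ and $K$, undetermined.

## Bibliography

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4(6):925–939, 1976.

[2] N. I. Al-Najjar, A. Sandroni, R. Smorodinsky, and J. Weinstein. Testing theories with learnable and predictive representations. *Journal of Economic Theory*, 145(6):2203–2217, 2010.

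[3] D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Annals of Mathematical Statistics*, 33(3):882–886, 1962.

[4] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2):335–402, 1970.

[5] C.-L. Chang and Y.-D. Lyuu. Efficient testing of forecasts. In *Computing and Combinatorics (COCOON)*, 2007.

[6] A. P. Dawid. The well-calibrated Bayesian. *Journal of the American Statistical Association*, 77(379):605–613, 1982.

[7] E. Dekel and Y. Feinberg. Non-Bayesian testing of a stochastic prediction. *Review of Economic Studies*, 73(4):893–906, 2006.

[8] K. Falconer. *Fractal Geometry: Mathematical Foundations and Applications*. Wiley, 1990.

[9] L. Fortnow and R. V. Vohra. The complexity of forecast testing. *Econometrica*, 77(1):93–105, 2009.

[10] D. P. Foster and R. V. Vohra. Asymptotic calibration. *Biometrika*, 85(2):379–390, 1998.

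[11] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39(3):752–772, 1993.

[12] J. M. Hitchcock. Fractal dimension and logarithmic loss unpredictability. *Theoretical Computer Science*, 304:431–441, 2003.

[13] T.-W. Hu and E. Shmaya. Expressible inspections. *Theoretical Economics*, 8(2):263–280, 2013.

[14] W. Olszewski and A. Sandroni. Manipulability of future-independent tests. *Econometrica*, 76(6):1437–1466, 2008.

[15] W. Olszewski and A. Sandroni. A nonmanipulable test. *Annals of Statistics*, 37(2):1013–1039, 2009.

[16] L. Pomatto. Testable forecasts. *Theoretical Economics*, 16:129–160, 2021.

[17] A. Sandroni. The reproducible properties of correct forecasts. *International Journal of Game Theory*, 32(1):151–159, 2003.

[18] E. Shmaya. Many inspections are manipulable. *Theoretical Economics*, 3(3):367–382, 2008.

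[19] C. Stewart. Nonmanipulable Bayesian testing. *Journal of Economic Theory*, 146(5):2029–2041, 2011.

[20] V. Vovk. On a randomness criterion. *Soviet Mathematics Doklady*, 35:656–660, 1987.

[21] V. Vovk and G. Shafer. Good randomized sequential probability forecasting is always possible. *Journal of the Royal Statistical Society, Series B*, 67(5):747–763, 2005.
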